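# On the Existence of Calibrated Classifier-Rejector Losses for Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass classification with rejection when a classifier and a separate rejector are trained together. Ni et al. (2019) gave a condition for such a loss to be calibrated and argued that it is hard to meet with $K\ge3$ classes. First, we determine exactly when it can be met by a jointly strongly convex and smooth loss, for an arbitrary set of rejection costs served by one trained model. Symmetric quadratic losses serve exactly the single costs below $1/K$. Real-analytic losses serve exactly the finite subsets of $(0,1/2]$. Losses of class $C^2$ or $C^\infty$ serve exactly the sets that are nowhere dense above $1/2$. Next, we give an explicit piecewise quadratic loss that serves all costs at once. Its optimal rejector is the largest class probability, its condition number is at most $16$, and its excess risk bound depends on neither $K$ nor the cost. Finally, we show that the rejector can also be made to correct a misspecified classifier, and we find the order of the condition number this requires.

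## 1 Introduction

When a wrong prediction is expensive, it can be better to pass an input to a human than to guess. Classification with rejection models this choice by charging a cost $c$ for each abstention [5]. The optimal rule predicts the most probable class if its probability exceeds $1-c$, and abstains otherwise.

There are two main ways to learn this rule. The *confidence-based* approach trains a classifier and reads the rejection decision off its scores [2, 17, 18]. With a smooth loss, training is convex in the scores, and a change of $c$ only moves a threshold.

The *classifier-rejector* approach gives the decision to a second function, trained together with the classifier [6, 7]. The two functions may then come from different model classes. Ni et al. [16] derived a condition for calibration of this approach in the multiclass case and showed that natural losses violate it. Mao et al. [13] later found calibrated losses, which are not jointly convex. These results test particular losses or families. They do not say which kinds of loss can be calibrated, or for which costs.

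This paper answers that question for strongly convex losses with Lipschitz gradient. We first characterize the sets of costs that one loss can serve, at four levels of smoothness. The answer has sharp transitions at $c=1/K$ and $c=1/2$, and none of the restrictions occurs with two classes. We next construct a well-conditioned loss that does not involve $c$ and is calibrated for every cost. A variant of it makes the rejector learn the true probability that the classifier is right, even when the classifier is poor.

## 2 Preliminaries

We fix the notation, define calibration for a set of costs, and discuss earlier work.

### 2.1 Problem setting

Let $(x,y)$ be a random pair with $y\in\{1,\dots,K\}$. We assume $K\ge3$ unless stated otherwise. The class probability vector $\eta(x)$ lies in the simplex $\Delta$, whose vertices are $e_1,\dots,e_K$. Norms are Euclidean, and $m(g)=\max_jg_j$ for $g\in\mathbb R^K$.

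The learner outputs a rejector $r(x)\in\mathbb R$ and scores $g(x)\in\mathbb R^K$. The classifier is $f(x)\in\arg\max_jg_j(x)$. The 0-1-$c$ loss is
$$1_{[f(x)\ne y]}1_{[r(x)>0]}+c\,1_{[r(x)\le0]}.$$
Its risk is minimized by $f^*\in\arg\max_j\eta_j$ and $r^*=m(\eta)-(1-c)$. We consider the whole nontrivial range $0<c<1-1/K$ and often write $t=1-c$.

A surrogate loss is a function $\mathcal L(u;y)$ of $u=(r,g)\in\mathbb R^{K+1}$. Its pointwise risk is $W(u;\eta)=\sum_y\eta_y\mathcal L(u;y)$.

**Definition 1 (Regular loss).** A loss is *regular* if, for some $0<\mu\le M$, every $\mathcal L(\cdot;y)$ is $\mu$-strongly convex on $\mathbb R^{K+1}$ and has an $M$-Lipschitz gradient. The least such ratio $M/\mu$ is its *condition number*. A loss is *quadratic* if every $\mathcal L(\cdot;y)$ is a polynomial of degree two. It is *symmetric* if it is unchanged when the same permutation is applied to the labels and to the coordinates of $g$.

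For a regular loss, $W(\cdot;\eta)$ has a unique minimizer $u^\dagger_\eta=(r^\dagger_\eta,g^\dagger_\eta)$.

### 2.2 Calibration

We allow one trained rejector to be compared with different thresholds.

**Definition 2 (Calibration for a set of costs).** Let $\mathcal C\subseteq(0,1-1/K)$. A regular loss is *$\mathcal C$-calibrated* if the following hold.

1. For all $\eta\in\Delta$, we have $\arg\max_j g^\dagger_{\eta,j}\subseteq\arg\max_j\eta_j$.
2. For each $c\in\mathcal C$ there is $\theta_c\in\mathbb R$ such that $r^\dagger_\eta-\theta_c$ has the sign of $m(\eta)-(1-c)$ whenever the latter is nonzero.

In this case $(r^\dagger-\theta_c,f^\dagger)$ is Bayes-optimal for every distribution and every $c\in\mathcal C$. For a single cost, a translation of $r$ makes $\theta_c=0$. The two items are then the classification calibration and rejection calibration of [16].

The function $r\mapsto\partial_rW(r,g^\dagger_\eta;\eta)$ is strictly increasing and vanishes at $r^\dagger_\eta$. The second item is therefore equivalent to
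$$
\partial_rW(\theta_c,g^\dagger_\eta;\eta)\;
\begin{cases}<0&\text{if }m(\eta)>1-c,\\ >0&\text{if }m(\eta)<1-c.\end{cases}
\tag{1}
$$
With $\theta_c=0$, this is the condition of [16, Theorem 4], with the inequalities made strict away from the decision boundary. Strictness is needed, since $\|g-e_y\|^2+r^2$ satisfies the weak inequalities and has $r^\dagger\equiv0$.

### 2.3 Related work

#### 2.3.1 Rejection from class scores

Confidence-based losses were analyzed in [2, 18] for two classes and in [16, 17] for more. Later work uses cost-sensitive classification [4] or an extra score that competes with the class scores [3, 15]. In these multiclass methods, the decision to reject involves a nonlinear function of the scores, such as their maximum.

Khurana et al. [11] characterize calibration of strongly convex differentiable surrogates when the map from outputs to decisions may be chosen freely. With that freedom, the squared loss already serves every cost. In our problem the map is prescribed, and rejection must be read from the single output $r$.

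#### 2.3.2 Classifier-rejector approach

Cortes et al. [6, 7] introduced this approach and proved calibration for two classes. Ni et al. [16] obtained the condition above and left the existence of a calibrated multiclass loss open.

Mao et al. [13] settled existence with losses of the form $\ell(g;y)e^{\alpha r}+\Psi(c)e^{-\alpha r}$ and proved consistency bounds for them. Here $\ell$ is the mean absolute error, a $\rho$-margin loss or a constrained hinge loss. In these losses a change of $c$ only translates the optimal rejector, but none of them is jointly convex. Two-stage methods [8, 13] fix the classifier first and then fit a rejector to its errors.

#### 2.3.3 Elicitation and convex analysis

The quantity $1-m(\eta)$ is the Bayes risk of the 0-1 loss. Frongillo and Kash [9] show how to elicit a Bayes risk together with the corresponding minimizer, and they also treat smooth strictly convex base losses. Lemma 11 below, in which a convex base loss absorbs a small coupling term, is in the same spirit.

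The loss in Section 4 uses the thresholding step of projection onto a simplex, as in sparsemax [14]. Its smoothing is inspired by Lasry–Lions regularization [12]. Two of our proofs use the convex extension theorem of Azagra et al. [1].

## 3 An analysis of the calibration condition

Our main result says when condition (1) has a solution.

**Theorem 3 (Necessary and sufficient conditions for existence).** Let $K\ge3$, and let $\mathcal C\subseteq(0,1-1/K)$ be nonempty.

- **(a)** A $\mathcal C$-calibrated regular loss always exists. One symmetric, piecewise quadratic loss with condition number at most $16$ works for every $\mathcal C$.
- **(b)** A $\mathcal C$-calibrated regular loss of class $C^2$ exists if and only if $\mathcal C\cap(1/2,1)$ is nowhere dense. It can then be taken of class $C^\infty$.
- **(c)** A real-analytic one exists if and only if $\mathcal C$ is a finite subset of $(0,1/2]$.
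- **(d)** A symmetric quadratic one exists if and only if $\mathcal C=\{c\}$ with $c<1/K$.

Part (a) follows from Theorem 6. Parts (b)–(d) are proved in Appendices A.2–A.4. For one cost, the theorem takes the following form.

**Corollary 4 (A single cost).** A regular loss calibrated at $c$, with threshold zero, can be chosen symmetric and quadratic exactly when $c<1/K$. It can be chosen real-analytic exactly when $c\le1/2$, and $C^\infty$ for every $c$.

All the losses in this corollary satisfy the convexity and curvature hypotheses of [16, Theorem 4].

The restrictions come from the decision boundary $\{m(\eta)=1-c\}$, on which $r^\dagger$ must be constant. This boundary consists of $K$ flat pieces. For $c>1/2$ they meet at corners inside the simplex. An analytic rejector stays constant when a piece is continued past a corner, so it fails. A differentiable rejector can accommodate a corner by becoming flat there, but it cannot do so for an interval of costs. The threshold $1/K$ has a different source: calibration fixes the ratio of two coefficients of a symmetric quadratic loss, and strong convexity bounds this ratio.

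As an example, we write out the loss in (d). Let $c<1/K$ and $\beta>c(1-c)/(1-Kc)$, and put
$$
\mathcal L_{\rm LS}(r,g;y)=\sum_{j}\bigl(1_{[j\ne y]}-c\bigr)w_j^2+\beta r^2+\Bigl(\sum_jg_j\Bigr)^2,
\qquad
w_j=g_j+\frac{1+r-\sum_ig_i}{K}.
\tag{2}
$$
For linear models, training with (2) amounts to solving one linear system. Appendix A.4 shows that, off the decision boundary,
$$
r^\dagger_\eta=-\Bigl(1+\beta\sum_j\frac1{1-c-\eta_j}\Bigr)^{-1}.
\tag{3}
$$

**Remark 1.** The analysis of (2) is also valid for $K=2$. There (3) becomes $r^\dagger_\eta=-p/(p+\beta(1-2c))$, where $p=\eta_1\eta_2-c(1-c)$ and the denominator is positive. This is strictly increasing in $m(\eta)$, so one quadratic loss serves all costs. Every restriction in Theorem 3 is thus specific to $K\ge3$.

**Remark 2.** The necessity of (b) uses only that $\eta\mapsto r^\dagger_\eta$ is differentiable in the relative interior of $\Delta$. The bound $c\le1/2$ in (c) uses only that this map is analytic there. These two obstructions therefore apply to any loss with such a rejector, convex or not.

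If second derivatives are not required, we can describe all attainable rejectors.

**Proposition 5 (Attainable rejectors).** A function $\rho:\Delta\to\mathbb R$ equals $r^\dagger$ for some regular loss if and only if it is Lipschitz. If it is $\Lambda$-Lipschitz, the loss can be chosen with $g^\dagger_\eta=\eta$ and condition number at most $4\Lambda^2+5$.

The proof is in Appendix A.5. The Bayes risk of any finite loss matrix is Lipschitz in $\eta$, so the proposition also provides optimal rejectors under unequal misclassification costs.

## 4 An analysis of cost-free losses

Proposition 5 rests on an extension theorem and gives no convenient formula. We now construct an explicit loss for $\rho=m$.

Given $(r,g)$, let $a=-1$ if $r<m(g)$ and $a=2$ otherwise. Let $\tau\le m(g)$ be the unique solution of
$$
\tau+a\sum_j(g_j-\tau)_+=r.
\tag{4}
$$
Put $q_j=(g_j-\tau)_+$ and $s=\sum_jq_j$. The *cost-free* (CF) loss is
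$$
\mathcal L_{\rm CF}(r,g;y)=\|g-e_y\|^2+D(r,g),
\qquad
D(r,g)=\tfrac12\bigl|as^2-\|q\|^2\bigr|.
\tag{5}
$$
Equation (4) is piecewise linear in $\tau$ and can be solved in time $O(K\log K)$ by sorting. The term $D$ replaces the penalty $(r-m(g))^2$. That penalty has concave kinks when $r>m(g)$, so it would destroy convexity at any positive weight.

**Theorem 6 (Calibration for all costs).** The loss $\mathcal L_{\rm CF}$ is symmetric, piecewise quadratic and $\frac14$-strongly convex, and its gradient is $4$-Lipschitz. For every $\eta\in\Delta$,
$$r^\dagger_\eta=m(\eta),\qquad g^\dagger_\eta=\eta .$$
In particular, it is calibrated for all costs, with $\theta_c=1-c$.

Let $\Delta R_{\rm CF}(r,g)$ be the excess surrogate risk over the best measurable pair. Let $\Delta R_c(r,g)$ be the excess 0-1-$c$ risk of $(r-(1-c),f)$.

**Theorem 7 (Excess risk bounds for the CF loss).** For every distribution and all measurable $(r,g)$,
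$$
\sup_{0<c<1}\Delta R_c(r,g)^2\le5\,\Delta R_{\rm CF}(r,g),
\qquad
\int_0^{1/2}\Delta R_c(r,g)\,dc\le8\,\Delta R_{\rm CF}(r,g).
$$

Theorems 6 and 7 are proved in Appendices B.1 and B.2. At a fixed cost, a square-root transfer is the best possible for smooth strongly convex surrogates [10]. The second inequality shows that the transfer is linear on average over the range $c<1/2$ considered in [16].

In (5), the label reaches the rejector only through $g$. One reason to use a separate rejector, however, is that the classifier may be misspecified [6]. For a fixed classifier $f$, the best rejector compares $\eta_f$ with $1-c$. We can ask a single convex loss to produce this behavior as well.

**Definition 8 (Corrective loss).** Let $0<\gamma\le1$. A regular loss is *$\gamma$-corrective* if
$$\arg\min_rW(r,g;\eta)=\eta_f$$
for all $\eta,g\in\Delta$ and all $f$ such that $g_f\ge g_j+\gamma$ for every $j\ne f$.

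Here $g$ need not be close to $\eta$. For any fixed simplex-valued scores, the unrestricted minimizer in $r$ is the true probability of a correct prediction wherever the margin is at least $\gamma$. At those points it gives the best rejector for that classifier, for all costs.

**Theorem 9 (Optimal conditioning of corrective losses).** There is an absolute constant $C$ with the following property. For all $K$ and $0<\gamma\le1$, some $\gamma$-corrective loss has $u^\dagger_\eta=(m(\eta),\eta)$ and condition number at most $C/\gamma^2$. Conversely, every $\gamma$-corrective loss has condition number at least $1/(2\gamma^2)$.

The proof is in Appendix B.3. The lower bound also shows that the margin cannot be dropped from Definition 8.

## 5 Conclusion

We characterized the sets of costs for which the calibration condition of Ni et al. can be satisfied by regular losses at four levels of smoothness. The multiclass difficulty they identified restricts symmetric quadratic, analytic and $C^2$ losses in different ways, and it disappears for piecewise quadratic losses. We then gave one such loss that serves all costs, with constants independent of $K$, and a variant that corrects a misspecified classifier. We have not treated quadratic losses without symmetry, and we have not evaluated the losses experimentally.

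## A Proofs for Section 3

Throughout, $T=\{1-c:c\in\mathcal C\}\subseteq(1/K,1)$.

### A.1 Two lemmas

**Lemma 10 (Dependence on $\eta$).** For a regular loss, $\eta\mapsto u^\dagger_\eta$ is Lipschitz on $\Delta$. If the loss is $C^2$ (resp. analytic), this map has a $C^1$ (resp. analytic) extension near each point of $\Delta$. If the loss is $\mathcal C$-calibrated and $c\in\mathcal C$, then
$$
m(\eta)=1-c\quad\Longrightarrow\quad r^\dagger_\eta=\theta_c.
\tag{6}
$$

*Proof.* Strong convexity gives
$$
\mu\|u^\dagger_\eta-u^\dagger_{\eta'}\|\le\|\nabla W(u^\dagger_{\eta'};\eta)\|
=\Bigl\|\sum_y(\eta_y-\eta'_y)\nabla\mathcal L(u^\dagger_{\eta'};y)\Bigr\|.
$$
Fixing $\eta'$ shows that $u^\dagger$ is bounded. The same inequality then shows that it is Lipschitz.

The second claim is the implicit function theorem for $\nabla W(u;\eta)=0$, whose Jacobian in $u$ is positive definite.

For (6), moving $\eta$ toward the vertex of a most probable class increases $m$, and moving it toward the uniform vector decreases $m$. Continuity of $r^\dagger$ gives both inequalities. ∎

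We will use the following estimate twice. Suppose that a symmetric matrix $H$ on $\mathbb R\times\mathbb R^K$ has $H_{rr}\ge\frac13$, $\|H_{rg}\|\le N_1$ and $\|H_{gg}\|\le N_2$. Since $2N_1|z|\|h\|\le z^2/6+6N_1^2\|h\|^2$, we have
$$
(z,h)^\top H(z,h)\ge\tfrac16z^2-(6N_1^2+N_2)\|h\|^2.
\tag{7}
$$

Let $\omega:\mathbb R\to\mathbb R$ be the inverse of $r\mapsto r+r^3$. It is analytic and strictly increasing.

**Lemma 11 (Attaching a rejector).** Let each $\ell(\cdot;y)$ be strongly convex on $\mathbb R^K$ with bounded Hessian, and let $\Gamma(\eta)$ minimize $\sum_y\eta_y\ell(\cdot;y)$. Let $v:\mathbb R^K\to[-1,1]$ have bounded first and second derivatives. If $\ell$ and $v$ are $C^\infty$ (resp. analytic), there is a $C^\infty$ (resp. analytic) regular loss with
$$g^\dagger_\eta=\Gamma(\eta),\qquad r^\dagger_\eta=\omega\bigl(v(\Gamma(\eta))\bigr).$$

*Proof.* Put $E_0(r,v)=r^2/2-v\arctan r$ and $E(r,v)=E_0(r,v)-E_0(\omega(v),v)$. For $|v|\le1$,
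$$\partial_r^2E=1+\frac{2vr}{(1+r^2)^2}\in\Bigl[\frac13,\frac53\Bigr],$$
and $\partial_rE$ vanishes at $r=\omega(v)$. Thus $E\ge0$, with equality exactly at $r=\omega(v)$.

The derivative $\partial_vE=\arctan\omega(v)-\arctan r$ is bounded, as are its two partial derivatives. Hence $(r,g)\mapsto E(r,v(g))$ has a bounded Hessian whose $rr$ entry is at least $1/3$. By (7), the loss
$$\ell(g;y)+\varepsilon E(r,v(g))$$
is regular for small $\varepsilon>0$. The stated point minimizes both terms of its pointwise risk. ∎

### A.2 Proof of Theorem 3(b)

**Necessity.** Suppose that $\mathcal C\cap(1/2,1)$ is not nowhere dense. Then $T$ is dense in some open interval $I\subseteq(1/K,1/2)$. If $m(\eta)<m(\eta')$ and both lie in $I$, an element of $T$ separates them, so $r^\dagger_\eta<r^\dagger_{\eta'}$.

For $t\in I$, let $h(t)$ be the value of $r^\dagger$ at $\bigl(t,\frac{1-t}{K-1},\dots,\frac{1-t}{K-1}\bigr)$. Then $h$ is strictly increasing, and it is differentiable by Lemma 10. If $m(\eta)=t\in I$, then $h(t-\varepsilon)<r^\dagger_\eta<h(t+\varepsilon)$ for all small $\varepsilon>0$. Hence $r^\dagger_\eta=h(t)$.

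Now fix $t\in I$ and consider
$$\eta(z)=\Bigl(t+z,\;t-z,\;\frac{1-2t}{K-2},\dots,\frac{1-2t}{K-2}\Bigr).$$
Since $0<(1-2t)/(K-2)<t$, we have $r^\dagger_{\eta(z)}=h(t+|z|)$ for small $z$. Differentiability at $z=0$ forces $h'(t)=0$. This holds for all $t\in I$, contradicting strict monotonicity.

**Sufficiency.** Enumerate the intervals $[a_n,b_n]\subset(0,1)$, $n\ge1$, that have rational endpoints $a_n<b_n$ and satisfy either $a_n>1/2$ or $[a_n,b_n]\cap T=\emptyset$. By hypothesis, every nonempty open subinterval of $(0,1)$ contains one of them.

Let $s_n$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,a_n]$ and to $1$ on $[b_n,\infty)$. Define
$$v_n(g)=1-\prod_j\bigl(1-s_n(g_j)\bigr).$$
We claim that, for $\eta\in\Delta$ and $t\in T$,
$$
\bigl(v_n(\eta)-s_n(t)\bigr)\bigl(m(\eta)-t\bigr)\ge0.
\tag{8}
$$
At least one of the following cases applies.

- If $a_n>1/2$, at most one coordinate of $\eta$ exceeds $a_n$. So $v_n(\eta)=s_n(m(\eta))$, and (8) follows from monotonicity.
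- If $t<a_n$, then $s_n(t)=0\le v_n(\eta)$, with equality when $m(\eta)\le t$.
- If $t>b_n$, then $s_n(t)=1\ge v_n(\eta)$, with equality when $m(\eta)\ge t$.

This proves (8). If $m(\eta)\ne t$, some $[a_n,b_n]$ lies strictly between these two numbers, and (8) is strict for that $n$.

Choose $0<\varepsilon_n\le2^{-n}$ so that all partial derivatives of $\varepsilon_nv_n$ of order at most $n$ are bounded by $2^{-n}$. Then $v=\sum_n\varepsilon_nv_n$ is $C^\infty$, takes values in $[0,1]$, and has bounded derivatives of each order. By (8), the difference $v(\eta)-\sum_n\varepsilon_ns_n(t)$ has the sign of $m(\eta)-t$ whenever the latter is nonzero.

Apply Lemma 11 with $\ell(g;y)=\|g-e_y\|^2$, for which $\Gamma(\eta)=\eta$. The resulting loss is $\mathcal C$-calibrated with $\theta_c=\omega\bigl(\sum_n\varepsilon_ns_n(1-c)\bigr)$. ∎

### A.3 Proof of Theorem 3(c)

**Necessity.** Suppose first that some $c\in\mathcal C$ has $t=1-c<1/2$. Consider
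$$\eta(z)=\Bigl(t,\;z,\;\frac{1-t-z}{K-2},\dots,\frac{1-t-z}{K-2}\Bigr),\qquad0<z<1-t.$$
Near $z=(1-t)/(K-1)$ we have $m(\eta(z))=t$, so $r^\dagger_{\eta(z)}=\theta_c$ by (6). Analyticity extends this identity to all $z$. For $t<z<1-t$, however, calibration requires $r^\dagger_{\eta(z)}>\theta_c$. Therefore $\mathcal C\subseteq(0,1/2]$.

Suppose next that $\mathcal C$ is infinite. By Lemma 10, the function
$$F(z)=r^\dagger_{ze_1+(1-z)e_2}-r^\dagger_{ze_1+(1-z)(e_2+e_3)/2}$$
extends analytically to a neighborhood of $[0,1]$. By (6) it vanishes on the infinite set $T\subseteq[1/2,1)$, so $F\equiv0$. But $\mathcal C$ contains some $c<1/2$, and for this cost $r^\dagger_{e_2}>\theta_c>r^\dagger_{(e_2+e_3)/2}$. This gives $F(0)>0$, a contradiction.

**Sufficiency.** Let $T$ consist of the distinct numbers $t_1,\dots,t_n\in[1/2,1)$. Choose $\delta>0$ such that $t_i+t_k-K\delta>1$ for all $i\ne k$, and let $\mathcal Q=[-\delta,1+\delta]^K$.

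*Step 1: matching the boundaries.* Define
$$P_i(p)=-\prod_j(t_i-p_j),\qquad N_i(p)=P_i(p)^2+\Bigl(\sum_jp_j-1\Bigr)^2.$$
Since $t_i\ge1/2$,
$$
\operatorname{sign}P_i(\eta)=\operatorname{sign}\bigl(m(\eta)-t_i\bigr)\qquad(\eta\in\Delta),
\tag{9}
$$
including the case of sign zero.

For $i\neq k$, the functions $N_i$ and $N_k$ have no common zero in $\mathcal Q$. Indeed, such a point would have coordinate sum $1$ and two coordinates equal to $t_i$ and $t_k$, which the choice of $\delta$ excludes. Thus
$$\rho_0=\frac{\sum_it_i\prod_{k\ne i}N_k}{\sum_i\prod_{k\ne i}N_k}$$
is a rational function with no pole on $\mathcal Q$. Every nonzero term in the numerator of $\rho_0-t_i$ contains the factor $N_i$, which equals $P_i^2$ on $\Delta$. Hence $\rho_0-t_i=P_ib_i$ on $\Delta$ for a continuous function $b_i$.

*Step 2: correcting the signs.* We seek a polynomial $H$ such that
$$
b_i(\eta)+H(\eta)\prod_{k\ne i}P_k(\eta)>0\qquad\text{for all }i\text{ and all }\eta\in\Delta.
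\tag{10}
$$
First fix $\eta$ and regard $H(\eta)$ as an unknown number.

- If no $P_k(\eta)$ vanishes, choose $H(\eta)$ so that $\rho_0+H\prod_kP_k=m(\eta)$ at this point. The left side of (10) is then $(m(\eta)-t_i)/P_i(\eta)$, which is positive by (9).
- If $P_l(\eta)=0$, then $m(\eta)=t_l=\rho_0(\eta)$, and no other $P_i$ vanishes. For $i\ne l$, the left side of (10) is $(t_l-t_i)/P_i(\eta)>0$, whatever $H(\eta)$ is. For $i=l$, the coefficient of $H(\eta)$ is nonzero, so this inequality can also be met.

A number that satisfies (10) at one point satisfies it nearby, and at each point the solutions form an interval. A partition of unity therefore gives a continuous solution on $\Delta$. By compactness and the Weierstrass approximation theorem, there is a polynomial solution.

Set $\rho=\rho_0+H\prod_kP_k$. This function is analytic near $\mathcal Q$. By (9) and (10), $\rho(\eta)-t_i$ has the sign of $m(\eta)-t_i$ for every $i$ and every $\eta\in\Delta$.

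*Step 3: the base loss.* We need a base loss whose inverse link takes values in $\mathcal Q$. Let
$$\ell(g;y)=\sum_j\Bigl[\frac{1+2\delta}4g_j^2+\Bigl(\frac12-1_{[j=y]}\Bigr)\int_0^{g_j}\sqrt{1+z^2}\,dz\Bigr].$$
It is analytic, and its Hessian is diagonal with entries in $(\delta,1+\delta)$. The $j$th partial derivative of its pointwise risk is $\sqrt{1+g_j^2}\,(\pi(g_j)-\eta_j)$, where
$$\pi(z)=\frac12+\Bigl(\frac12+\delta\Bigr)\frac z{\sqrt{1+z^2}}.$$
The map $\pi$ is an increasing bijection from $\mathbb R$ onto $(-\delta,1+\delta)$, with bounded first and second derivatives. So $\Gamma_j(\eta)=\pi^{-1}(\eta_j)$, which preserves the order of the classes.

Let $Z=\max_{\mathcal Q}|\rho|$, and apply Lemma 11 with $v(g)=\rho(\pi(g_1),\dots,\pi(g_K))/Z$. We obtain an analytic regular loss with $r^\dagger_\eta=\omega(\rho(\eta)/Z)$. It is $\mathcal C$-calibrated with $\theta_c=\omega((1-c)/Z)$. ∎

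### A.4 Proof of Theorem 3(d)

**Necessity.** Write $g=h+(S/K)\mathbf 1$ with $h\perp\mathbf 1$, and put $z=(r,S)$. The polynomial $\mathcal L(\cdot;y)$ is symmetric in the $h_j$ with $j\ne y$. As it has degree two, it depends on them only through their sum $-h_y$ and their sum of squares $\|h\|^2-h_y^2$. Hence
$$\mathcal L=\tfrac12\bigl(b\|h\|^2+ah_y^2\bigr)-\xi(z)h_y+Q(z),$$
with constants $a,b$, an affine function $\xi$ and a strongly convex quadratic $Q$. By symmetry, none of these depends on $y$. Strong convexity in the direction $h=e_y-\mathbf 1/K$ gives
$$
b+a(1-1/K)>0.
\tag{11}
$$

Put $d_j=b+a\eta_j$. The form $\sum_jd_jh_j^2$ is positive definite on $\mathbf 1^\perp$. Define
$$
B(\eta)=\max_{h\perp\mathbf 1}\Bigl\{2\langle\eta,h\rangle-\sum_jd_jh_j^2\Bigr\}.
\tag{12}
$$
Then $\min_hW=Q(z)-\frac12B(\eta)\xi(z)^2$, and this function of $z$ is strongly convex.

Let $z_0$ minimize $Q$, and put $l=\nabla\xi$ and $\zeta=l^\top(\nabla^2Q)^{-1}l$. Positive definiteness of $\nabla^2Q-B\,ll^\top$ gives $1-\zeta B>0$. Solving the first-order condition yields
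$$z^\dagger_\eta=z_0+\frac{\xi(z_0)B(\eta)}{1-\zeta B(\eta)}(\nabla^2Q)^{-1}l.$$
A calibrated rejector is not constant, so $r^\dagger_\eta$ is an injective function of $B(\eta)$. By (6), $B$ is constant on $\{m(\eta)=t\}$ for each $t\in T$.

Fix $t\in T$. The set $U$ of all $\eta\in\Delta$ with $\eta_1=t$ and $0<\eta_j<t$ for $j\ge2$ is nonempty and relatively open in the slice $\{\eta_1=t\}$. For $\eta\in U$, let $h$ attain (12). Stationarity gives a number $\nu$ with
$$
\eta_j-d_jh_j=\nu\qquad\text{for all }j.
\tag{13}
$$
The derivative of $B$ in the direction $e_2-e_3$ vanishes. By the envelope theorem,
$$
2h_2-ah_2^2=2h_3-ah_3^2.
\tag{14}
$$
If $a=0$, then (13) and (14) force $\eta_2=\eta_3$ throughout $U$, which is false. So $a\ne0$.

Choose $\eta\in U$ with $\eta_2\ne\eta_3$ and $d_2,\dots,d_K\ne0$. Positive definiteness in the direction $e_2-e_3$ gives $d_2+d_3>0$, so $|d_2|\ne|d_3|$. With $w_j=1-ah_j$, equations (13) and (14) become
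$$d_jw_j=b+a\nu\quad\text{for all }j,\qquad w_2^2=w_3^2.$$
They force $b+a\nu=0$, and hence $w_2=\dots=w_K=0$. Since $\sum_jw_j=K$, we get $w_1=K$ and therefore $d_1=0$.

Thus $t=-b/a$, so $T$ has only one element. Strong convexity along a nonzero $h$ with $h_y=0$ gives $b>0$, so $a<0$. Now (11) reads $t>1-1/K$, that is, $c<1/K$.

**Sufficiency.** The loss (2) is symmetric and quadratic. With $S=\sum_jg_j$, the map $(r,g)\mapsto(w,S)$ is an affine bijection, and $r=\sum_jw_j-1$. In these coordinates, the quadratic part of the loss is
$$t\sum_{j\ne y}w_j^2-cw_y^2+\beta\Bigl(\sum_jw_j\Bigr)^2+S^2.$$
With $z=\sum_{j\ne y}w_j$, this equals
$$
t\sum_{j\ne y}\Bigl(w_j-\frac z{K-1}\Bigr)^2+S^2+\Bigl[(\beta-c)w_y^2+2\beta w_yz+\Bigl(\beta+\frac t{K-1}\Bigr)z^2\Bigr].
$$
The form in brackets has a positive $z^2$ coefficient and determinant $\bigl(\beta(1-Kc)-ct\bigr)/(K-1)>0$. Hence the loss is regular.

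Now put $d_j=t-\eta_j$, so that $W=\sum_jd_jw_j^2+\beta(\sum_jw_j-1)^2+S^2$. Its minimizer satisfies
$$d_jw_j=-\beta r\quad\text{for all }j,\qquad\sum_jw_j=1+r.$$
Since $t>1/2$, at most one $d_j$ is nonpositive. If $m(\eta)=t$, these equations give $r=0$, and $w$ is the vertex of the most probable class.

Otherwise no $d_j$ vanishes, and the equations give (3). Positive definiteness implies
$$0<\det\bigl(\operatorname{diag}(d)+\beta\mathbf 1\mathbf 1^\top\bigr)=\Bigl(\prod_jd_j\Bigr)\Bigl(1+\beta\sum_jd_j^{-1}\Bigr).$$
So $r^\dagger_\eta$ has the sign of $-\prod_jd_j$, which is the sign of $m(\eta)-t$.

If $m(\eta)<t$, then $w_j=\beta|r|/d_j$ is strictly increasing in $\eta_j$. If $m(\eta)>t$, only the most probable class has $w_j>0$. As $g-w$ is a multiple of $\mathbf 1$, the classifier is correct in all cases. ∎

### A.5 Proof of Proposition 5

We use the following result.

**Theorem 12 (Azagra et al. [1, Theorem 2.4]).** Let $E\subseteq\mathbb R^d$, $F_0:E\to\mathbb R$, $G:E\to\mathbb R^d$ and $M>0$. Suppose that, for all $u,u'\in E$,
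$$
F_0(u)\ge F_0(u')+\langle G(u'),u-u'\rangle+\frac1{2M}\|G(u)-G(u')\|^2.
\tag{15}
$$
Then there is a convex $F:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient such that $F=F_0$ and $\nabla F=G$ on $E$.

Necessity in Proposition 5 is part of Lemma 10. For sufficiency, put
$$E=\{(\rho(\eta),\eta):\eta\in\Delta\},\qquad\mu=\frac1{2(1+\Lambda^2)},\qquad F_0(u)=\tfrac12\|g\|^2-\tfrac\mu2\|u\|^2,$$
and let $G=\nabla F_0$. For the points $u,u'\in E$ over $\eta,\eta'$, we have
$$F_0(u)-F_0(u')-\langle G(u'),u-u'\rangle\ge\tfrac14\|\eta-\eta'\|^2$$
and
$$\|G(u)-G(u')\|^2\le\bigl(\mu^2\Lambda^2+(1-\mu)^2\bigr)\|\eta-\eta'\|^2\le\|\eta-\eta'\|^2.$$
Thus (15) holds with $M=2$.

Let $F$ be the extension, and set $\mathcal L(u;y)=F(u)+\frac\mu2\|u\|^2-g_y$. The gradient of $W(\cdot;\eta)$ at $(\rho(\eta),\eta)$ is $(0,\eta)-(0,\eta)=0$. The condition number is at most $(2+\mu)/\mu=4\Lambda^2+5$. ∎

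## B Proofs for Section 4

### B.1 Proof of Theorem 6

On $\tau\le m(g)$, the left side of (4) is continuous and piecewise linear, with value $m(g)$ at $\tau=m(g)$. Its slopes are at least $2$ when $a=-1$, and at most $-1$ when $a=2$. Its range is therefore $(-\infty,m(g)]$ in the first case and $[m(g),\infty)$ in the second. So (4) has a unique solution, and $q=0$ exactly when $r=m(g)$. On that set either value of $a$ gives the same result.

Let $\sigma=\operatorname{sign}a$. Since $\|q\|\le s$, we have $D=\frac\sigma2(as^2-\|q\|^2)$, and $D$ vanishes exactly when $r=m(g)$. Consequently
$$
W(r,g;\eta)-\min W(\cdot;\eta)=\|g-\eta\|^2+D(r,g),
\tag{16}
$$
and the unique minimizer is $(m(\eta),\eta)$. Symmetry is clear from (4) and (5).

*Differentiability.* Fix $a\in\{-1,2\}$ and a set $A$ of $k\ge1$ classes. Put $G_A=\sum_{j\in A}g_j$ and $\tau_{a,A}=(r-aG_A)/(1-ak)$. Consider the closed polyhedral cone on which $g_j\ge\tau_{a,A}$ for $j\in A$ and $g_j\le\tau_{a,A}$ for $j\notin A$. These finitely many cones cover $\mathbb R^{K+1}$. On each of them $\tau=\tau_{a,A}$, so $q$ and $s$ are linear and $D$ is a quadratic form.

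For these linear expressions, $a\,ds=dr-d\tau$, and $dq_j=dg_j-d\tau$ for $j\in A$. Hence
$$dD=\sigma\bigl(as\,ds-\langle q,dq\rangle\bigr)=\sigma\bigl(s\,dr-\langle q,dg\rangle\bigr).$$
The gradients of the pieces thus agree with the single continuous field $\sigma(s,-q)$, which is zero where $r=m(g)$. Every segment splits into finitely many subsegments, each contained in one cone. Integrating along segments shows that $D$ is $C^1$. It also shows that bounds on the Hessians of the pieces give global convexity and smoothness constants.

*Curvature.* Let $\Pi_A$ be the orthogonal projection onto the vectors that are supported on $A$ and have sum zero. On the cone above,
$$s=\frac{kr-G_A}{ak-1},\qquad\|q\|^2=\frac{s^2}k+\|\Pi_Ag\|^2.$$
With $z=G_A/\sqrt k$ and $n=|ak-1|\in\{k+1,\,2k-1\}$, this gives
$$
2D=\frac{(\sqrt k\,r-z)^2}n-\sigma\|\Pi_Ag\|^2.
\tag{17}
$$
In the orthonormal coordinates $(r,z)$, the Hessian of $\mathcal L_{\rm CF}$ has the block
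$$\begin{pmatrix}k/n&-\sqrt k/n\\-\sqrt k/n&2+1/n\end{pmatrix}.$$
Its determinant is $2k/n\ge1$ and its trace is $2+(k+1)/n\le4$, so its eigenvalues lie in $[1/4,4]$. On the orthogonal complement, the eigenvalues are $2-\sigma$ or $2$. This proves the stated constants. ∎

For later use, (17) also shows that $\nabla D$ is $2$-Lipschitz and that $\partial_r^2D=k/n\ge1/2$ on every piece. Since $D$ and $\nabla D$ vanish at $r=m(g)$,
$$
D(r,g)\ge\tfrac14\bigl(r-m(g)\bigr)^2.
\tag{18}
$$

### B.2 Proof of Theorem 7

Fix $x$. Let $\Delta W$ denote the quantity in (16), and put $b=\sqrt{5\Delta W}$. By (18) and the Cauchy–Schwarz inequality, $\|g-\eta\|+|r-m(g)|\le b$. Since $m(g)=g_f$, it follows that
$$
m(\eta)-r\le b,\qquad r-\eta_f\le b,\qquad m(\eta)-\eta_f\le\sqrt2\,\|g-\eta\|\le b.
\tag{19}
$$

Let $t=1-c$. The pointwise excess 0-1-$c$ risk is $(m(\eta)-t)_+$ if $r\le t$, and $\max\{m(\eta),t\}-\eta_f$ if $r>t$. In both cases it is at most $b$ by (19). Taking expectations and applying Jensen's inequality proves the first bound.

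For the second bound, we integrate over $t\in[1/2,1]$. The values $t\ge r$ contribute at most $\frac12(m(\eta)-r)_+^2\le b^2/2$.

For $t<r$, the excess is at most $2(t-\eta_f)_+$. This is immediate if $\eta_f=m(\eta)$ or $m(\eta)\le t$. In the remaining case, the excess is
$$m(\eta)-\eta_f\le1-2\eta_f\le2(t-\eta_f).$$
These values of $t$ therefore contribute at most $(r-\eta_f)_+^2\le b^2$.

The total is at most $\frac32b^2\le8\Delta W$. Taking expectations and applying Tonelli's theorem completes the proof. ∎

### B.3 Proof of Theorem 9

**Lower bound.** Take $\eta=e_1$ and
$$g=\Bigl(\frac{1+\gamma}2,\frac{1-\gamma}2,0,\dots,0\Bigr),\qquad g'=\Bigl(\frac{1-\gamma}2,\frac{1+\gamma}2,0,\dots,0\Bigr).$$
By Definition 8, $\partial_rW$ vanishes at both $u=(1,g)$ and $u'=(0,g')$. So $V=\nabla W(u;\eta)-\nabla W(u';\eta)$ has zero first coordinate. Cocoercivity of the gradient of a smooth convex function gives
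$$\frac{\|V\|^2}M\le\langle V,u-u'\rangle\le\|V\|\,\|g-g'\|.$$
Hence $\|V\|\le M\|g-g'\|$, and
$$\mu\le\mu\|u-u'\|^2\le\langle V,u-u'\rangle\le M\|g-g'\|^2=2\gamma^2M.$$

**Upper bound.** We build the loss on a ball and then extend it. All implied constants below are absolute.

*Construction.* Let $A_j=\{g\in\mathbb R^K:g_j\ge g_i+\gamma\text{ for all }i\ne j\}$, and put
$$\chi_j(g)=\bigl(1-4\operatorname{dist}(g,A_j)^2/\gamma^2\bigr)_+^2.$$
On the closed support of $\chi_j$, we have $g_j-g_i\ge\gamma-\gamma/\sqrt2>0$ for $i\neq j$. In particular, the supports are disjoint.

The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. Thus $\chi_j$ is $C^1$, we have $\|\nabla\chi_j\|\le8/\gamma$, and $\nabla\chi_j$ is $48/\gamma^2$-Lipschitz. Define
$$J_{j,y}(r,g)=\tfrac12\bigl(r-1_{[y=j]}\bigr)^2-\tfrac12\bigl(g_j-1_{[y=j]}\bigr)^2,$$
$$D_y=D+\sum_j\chi_j\,(J_{j,y}-D),\qquad\mathcal L_0(u;y)=\|g-e_y\|^2+\varepsilon D_y(u).$$

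On the ball $\|u\|\le6$, the values and gradients of $D$ and $J_{j,y}$ are $O(1)$, and so are the Lipschitz constants of their gradients. At most one $\chi_j$ is nonzero near any point. Therefore $\nabla D_y$ is Lipschitz on this ball, and almost everywhere its Hessian $H$ satisfies
$$\tfrac12\le H_{rr}\le2,\qquad\|H_{rg}\|=O(1/\gamma),\qquad\|H_{gg}\|=O(1/\gamma^2).$$
For the first estimate, note that $H_{rr}$ is a convex combination of $\partial_r^2D$ and $1$.

Take $\varepsilon$ to be a sufficiently small absolute multiple of $\gamma^2$, and let $\mu=\varepsilon/6$. By (7), the Hessian of $\mathcal L_0$ lies between $\mu I$ and $3I$ almost everywhere on the ball. So $F_y=\mathcal L_0(\cdot;y)-\frac\mu2\|\cdot\|^2$ is convex there, with $3$-Lipschitz gradient.

*Extension.* Let $E$ be the ball $\|u\|\le2$, which contains $[0,1]\times\Delta$. For $u,u'\in E$, put $V=\nabla F_y(u)-\nabla F_y(u')$ and $u''=u-V/3$. Then $\|u''\|\le6$, so
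$$F_y(u')+\langle\nabla F_y(u'),u''-u'\rangle\le F_y(u'')\le F_y(u)+\langle\nabla F_y(u),u''-u\rangle+\tfrac32\|u''-u\|^2.$$
Rearranging gives (15) with $M=3$.

Extend $F_y$ from $E$ by Theorem 12 and add back $\frac\mu2\|u\|^2$. This gives a regular loss $\mathcal L$ that agrees with $\mathcal L_0$ on $E$ in value and gradient. Its condition number is at most $(3+\mu)/\mu=O(1/\gamma^2)$.

*Minimizers.* We have
$$
\sum_y\eta_yJ_{j,y}=\tfrac12(r-\eta_j)^2-\tfrac12(g_j-\eta_j)^2.
\tag{20}
$$
At the point $(m(\eta),\eta)\in E$, both $D$ and $\nabla D$ vanish. If $\eta$ lies in the support of $\chi_j$, then $m(\eta)=\eta_j$, so (20) and its gradient also vanish at this point. Hence $\nabla W=0$ there, and $u^\dagger_\eta=(m(\eta),\eta)$.

Finally, let $g\in\Delta\cap A_f$. Then $\chi_f(g)=1$, and (20) gives $\partial_rW=\varepsilon(r-\eta_f)$ for $r\in[0,1]$. By strong convexity, $r=\eta_f$ is the unique minimizer over $\mathbb R$. The loss is therefore $\gamma$-corrective. ∎
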